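# Learning Hierarchical Dictionaries From Random Projections: Optimal Size and a Threshold on the Projection Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A large dictionary can be learned one tree level at a time, with each level seeing only a fresh random projection of the data. We study when this works and what it must cost. First, we prove a guarantee, valid for every distribution in the unit ball, for a tree with $N$ leaves grown by greedy $K$-means on $d$-dimensional projections. If $1\ll\log K\ll d\ll\log N$, the tree approximates the best $\kappa$-sparse representation on $m$ codewords within a factor $(1-\kappa\log m/\log N)^{-1}$, up to vanishing terms. Second, we show that the limit on $d$ is real. For slowly growing $K$, exact $K$-means on projections of dimension $(\log N)^{1.01}$ can produce a useless tree, as can PCA projections or no projection. Finally, we prove lower bounds for encoders that follow many branches. No fast tree with local routing improves on the factor above, and a zero-tree with about $m$ nodes must examine $m^{1-1/\kappa-o(1)}$ of them, however its branches interact.

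## 1 Introduction

Let $x$ be a random data point in the unit ball of $\mathbb R^p$, drawn from a training set or from a population. We wish to approximate $x$ by $Bw$, where the dictionary $B$ has $m$ codewords of length at most one and $w$ is sparse. With $|\cdot|$ the Euclidean norm, the two usual benchmarks are

$$E_\kappa(m)=\inf_B\ \mathbb E\min_{\|w\|_0\le\kappa}|x-Bw|^2,\qquad F_\lambda(m)=\inf_B\ \mathbb E\min_w\Big(\tfrac12|x-Bw|^2+\lambda\|w\|_1\Big).\tag{1}$$

When $m$ is large, it is expensive both to learn $B$ and to encode a point. Xiang, Xu and Ramadge [1] proposed growing a tree of dictionaries in stages. Each level is fitted to a new random projection of the data, and a codeword may be used only if its parent was used (the *zero-tree* constraint). They argued that the projections ration information among the levels, and they observed that PCA projections did worse. They gave no guarantee for the learned tree. This leaves three questions. Can a greedily grown tree compete with (1)? How much should each level see? How much time can a zero-tree save?

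First (§2), we analyze the stage-wise scheme with one active codeword per level. Without projections, this is tree-structured vector quantization, or hierarchical $K$-means [2,3]. A version with random projection was studied experimentally in [4]. The guarantees we know for such trees give consistency [5], or rates under assumptions on the intrinsic dimension [6–8]. Our bound holds for every distribution and compares the tree with every competing code at once. Approximation algorithms for dictionary learning on arbitrary data [9,10] return smaller dictionaries than ours, but do not provide encoding time logarithmic in $m$.

Second (§3), we show that the scheme can fail once $d$ slightly exceeds $\log N$. In the usual theory, a projection must be *large* enough to preserve the problem. For example, $O(\epsilon^{-2}\log(N/\epsilon))$ dimensions preserve $N$-means [11], and [12] gives a result of this type for dictionary recovery. For greedy growth, the projection must also be *small* enough.

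Finally (§4), we prove that the size of our trees is optimal in the exponent for local routing, even if many branches are active. The tradeoff curve is the one found for near neighbor search in [13], where the lower bound along the whole curve assumes that the query regions do not depend on the data. We allow data adaptive trees, using description length as in [14]. We also treat sums of several codewords, and give a second bound for branches that interact as they do in [1].

Logarithms are natural, $t_+=\max(t,0)$ and $t_-=(-t)_+$. The letter $C$ denotes absolute constants. For a random vector $Y$ we write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$.

## 2 Growing the Dictionary From Small Random Projections

Fix a branching number $K$, a projection dimension $d$ and a depth $l$. Put $L=\log K$ and $N=K^l$. Let $T_1,\dots,T_l$ be independent $d\times p$ matrices with i.i.d. $\mathcal N(0,1)$ entries.

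Level 0 has one cell. To form level $k$, we fit $K$ codewords in $\mathbb R^d$ to the distribution of $T_kx$ in each cell of level $k-1$. The point $x$ passes to the child $J_k$ whose codeword is nearest to $T_kx$. Let $a_k\in\mathbb R^p$ be the centroid of the level-$k$ cell containing $x$. The leaf centroids form the final dictionary. We measure the error by

$$D_k=\mathbb E|x-a_k|^2,$$

averaged over $x$ and the randomness of the construction. This is the scheme of [1] with $K$-means in place of the lasso and with Gaussian projections. The centroids are the least squares lifts used there.

We do not need to solve $K$-means exactly. Draw independent $h_j\sim\mathcal N(0,I_d)$ and consider the random codewords

$$T_ka_{k-1}+b\sqrt{2L/d}\;h_j,\qquad b\in\Big\{0,\tfrac{2}{\lceil L\rceil},\dots,2-\tfrac{2}{\lceil L\rceil}\Big\},\quad 1\le j\le\big\lfloor K/\lceil L\rceil\big\rfloor.\tag{2}$$

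**Definition 1.** *A measurable solver is admissible if, in every cell, its $K$-means cost is at most that of (2).*

Exact minimization is admissible. So is any number of Lloyd iterations started from (2). Every admissible solver makes progress in the projected space. (Proofs not given in the text are in the supplemental material.)

**Lemma 1.** *For $K\ge16$ and any admissible solver,*
$$\mathbb E|T_k(a_k-a_{k-1})|^2\ge2L\Big(D_{k-1}-C\frac{\log L}{L}-C\frac Ld\Big).$$

In the original space, the progress $\mathbb E|a_k-a_{k-1}|^2$ can be negligible for many levels in a row. The next lemma shows what is gained in those levels. A split can correlate with a projected vector only by moving its conditional mean or by carrying information about it.

**Lemma 2.** *Let $F=F(U)\in\mathbb R^p$ satisfy $|F|\le R$, and let $T$ be a standard Gaussian $d\times p$ matrix independent of $U$. Let $J$ be a finite-valued random variable, let $y=y(T,J)\in\mathbb R^d$, and let $A$ be an event determined by $(U,T,J)$. With $\iota=\log\frac{P(J\mid U,T)}{P(J\mid T)}$,*
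$$\mathbb E\Big[1_A\Big(\langle y,TF\rangle-|y||F|\sqrt{2\iota_+}\Big)\Big]\le\|y\|\Big(4R+\sqrt d\,\big\|\mathbb E[F1_A\mid T,J]\big\|\Big).$$

Conditional means form a bounded martingale, so at a typical level the last term has order $\sqrt{d/l}$. If $d\ll\log N$, this is small compared with the $\sqrt{2L}$ that Lemma 1 requires. The solver is then forced to collect information about every code that is more accurate than the current tree. A code with $M$ words has only $\log M$ nats to give.

**Theorem 1.** *Let $K\ge16$, let the solver be admissible, and put*
$$\epsilon=C\left[\Big(\frac{\log L}{L}\Big)^{1/4}+\Big(\frac Ld\Big)^{1/2}+\Big(\frac d{\log N}\Big)^{1/4}\right].$$
*Let $c$ be any discrete random vector jointly distributed with $x$, with mutual information $I(x;c)$. Then*
$$D_l\le\mathbb E|x-c|^2+\frac{I(x;c)}{\log N}+\epsilon.\tag{3}$$
*If $c$ takes at most $M$ values, then also*
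$$\Big(1-\frac{\log M}{\log N}\Big)D_l\le\mathbb E|x-c|^2+\epsilon.\tag{4}$$

Lemma 1 is the random codebook calculation familiar from successive compression [15]. Lemma 2 combines the selection bias bound of [16] with the Gaussian comparison used in [17]. The exchange between information and conditional variance is similar in spirit to [18].

**Corollary 1.** *For $m\ge3$, the same tree satisfies, for every $\kappa$ and $\lambda$,*
$$\Big(1-\frac{\kappa\log(3m\log m)}{\log N}\Big)D_l\le E_\kappa(m)+\frac1{\log^2m}+\epsilon,\tag{5}$$
$$\tfrac12D_l\le F_\lambda(m)+\epsilon\qquad\text{if }N\ge(2em)^{1/\lambda^2}.\tag{6}$$

*Proof.* Fix $B$. For (5), take a $(1/\log m)$-net of the unit ball in the span of each $\kappa$ codewords. The nets contain at most $(3m\log m)^\kappa$ points in total. Apply (4) to the nearest one.

For (6) we use a Poisson form of Maurey's sampling argument [19]. Let $w$ be an optimal lasso code of $x$. Draw $n\sim\mathrm{Poisson}(\|w\|_1/\lambda)$, and then draw $n$ independent codewords with probabilities $|w_i|/\|w\|_1$, each signed as in $w$. Let $c$ be $\lambda$ times their sum. Given $x$, it has mean $Bw$ and total variance at most $\lambda\|w\|_1$.

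Since $H(n)\le1+\mathbb En$, we have $I(x;c)\le H(c)\le1+\mathbb En\cdot\log(2em)$. Thus $I(x;c)/\log N\le\lambda\,\mathbb E\|w\|_1+1/\log N$. By (3),
$$D_l\le\mathbb E\big(|x-Bw|^2+2\lambda\|w\|_1\big)+2\epsilon.\qquad\square$$

For a fixed target $\epsilon$ and large $N$, both $K$ and $d$ can be constants. With a bounded number of Lloyd iterations, training and encoding then each take $O_\epsilon(p\log N)$ operations per point. In (6) this is $O_\epsilon(p\lambda^{-2}\log m)$, compared with $pm$ for one pass through a flat dictionary.

## 3 Large Projections of the Data

The term $d/\log N$ in Theorem 1 suggests that showing a level more of the data can hurt. To see how, add a faint tree-structured perturbation to an orthonormal dictionary:

$$x=\sqrt{1-l\varsigma^2}\;e_i+\varsigma\sum_{k=1}^l e_{j_1\cdots j_k}.\tag{7}$$

Here $i$ is uniform on $\{1,\dots,m\}$, and the word $j_1\cdots j_l$ is independent and uniform on $\{1,\dots,K\}^l$. All the vectors $e_i$ and $e_{j_1\cdots j_k}$ are orthonormal.

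If $l\varsigma^2\to0$, nearly all the energy lies in $e_i$. Yet a single split can explain only about $K/m$ of that energy, while reading the next letter explains about $\varsigma^2$. A solver that can see the letters spends the whole tree on them.

**Theorem 2.** *Let $l\to\infty$, $2\le K\le l$, $m=l^{20}$ and $d/(K^4\,l\log^2l)\to\infty$. For a suitable $\varsigma$, the data (7) satisfy $\mathbb E|x-e_i|^2\to0$, but $D_l\to1$ in each of the following cases.*

*(a) Every cell solves $K$-means exactly on $T_kx$.*

*(b) Every cell solves $K$-means exactly on $x$ itself.*

*(c) The $T_k$ are replaced by consecutive blocks of the leading eigenvectors of the data covariance, each of size at most $l^{15}$, and the solver is arbitrary.*

Together, the two theorems locate a threshold. Let $K\to\infty$ with $K=(\log N)^{o(1)}$, take $d=\lceil(\log N)^\beta\rceil$, and solve $K$-means exactly. For $0<\beta<1$, (4) holds on all data with $\epsilon\to0$. In particular $D_l\to0$ on (7). For $\beta>1$, the tree explains a vanishing fraction of (7), although $N$ exceeds every power of $m$.

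Part (c) gives a worst case counterpart to the comparison with PCA in [1]. It holds even at dimensions for which random projections succeed.

## 4 Limits of a Hierarchical Dictionary

Corollary 1 uses at least $m^\kappa$ or $m^{1/\lambda^2}$ leaves. One might hope that several active branches would bring the size back to about $m$. We show that they do not. All limits in this section are as $m\to\infty$.

**Definition 2.** *A dictionary tree has depth $m^{o(1)}$. Each node carries a unit codeword in $\mathbb R^p$ and a routing record of $m^{o(1)}$ bits. On input $x$, the root is examined and active. All children of active nodes are examined, and some become active.*

- *Routing is local if this decision is a fixed function of $x$ and the records on the node's path from the root.*
- *Routing is joint if the active set at level $k$ is a fixed function of $x$ and the first $k$ levels of the tree with all their records.*

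*The cost $Q$ is the mean number of examined nodes for a uniformly random unit input.*

Any worst case bound on the number of examined nodes also bounds $Q$. The tree, its codewords and its records may depend arbitrarily on the data distribution. The fixed functions may involve independently drawn projections. With finite precision records, the tree of §2 is local when $dK=m^{o(1)}$, and so is a hierarchy of sphere tests centered at the input. The lasso encoder of [1] is joint.

Fix an integer $\kappa\ge1$ and $\alpha\in(0,1)$ with $\kappa\alpha^2\le1$. Let $m=\kappa n$ and $p=\lceil\log^2m\rceil$. Draw independent atoms $g_1,\dots,g_m\sim\mathcal N(0,I_p)$, divided into $\kappa$ groups of size $n$. A data point is

$$x=\tilde x/|\tilde x|,\qquad\tilde x=\alpha\sum_{i\in S}g_i+\sqrt{1-\kappa\alpha^2}\;z,\tag{8}$$

where $S$ contains one independent uniform index from each group and $z\sim\mathcal N(0,I_p)$. With high probability, $E_\kappa(m)\le1-\kappa\alpha^2+o(1)$.

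**Theorem 3.** *For each draw of the atoms, choose a dictionary tree with at most $N$ nodes and cost $Q\le m^\rho$. Suppose that one of the following holds, for fixed $\rho,\sigma\ge0$.*

*(a) Routing is local, $N\le m^{1+\sigma}$, and $\sqrt\rho+\alpha\sqrt\sigma<\sqrt{1-\alpha^2}$.*

*(b) Routing is joint, nodes on the same level have equally many children, $N\le m^{1+o(1)}$, and $\rho<1-\alpha^2$.*

*Then the maximum of $|\langle b,x\rangle|$ over the examined codewords $b$ tends to zero in probability.*

In this situation, every combination of examined codewords with bounded $l_1$ weight has squared error at least $1-o(1)$. The lasso on these codewords, with any fixed $\lambda>0$, returns zero with high probability.

Suppose that $Q=m^{o(1)}$ and $N=m^\gamma$. Then (a) applies whenever $\gamma\alpha^2<1$, which has three consequences.

- If $\gamma>\kappa$, take $\alpha^2$ just below $1/\gamma$. The factor $1-\kappa/\gamma$ in (5) cannot be improved.
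- If $\gamma<\kappa$ and $\kappa\ge2$, take $\alpha^2=1/\kappa$. The tree fails even on exactly $\kappa$-sparse data.
- If $\lambda<1$ and $\gamma<1/\lambda^2$, take $\kappa=1$ and $\alpha$ just above $\lambda$. Then $F_\lambda(m)\le\frac12-\frac12(\alpha-\lambda)^2+o(1)$, so the exponent in (6) cannot be improved.

Part (b) covers the architecture of [1], including the interaction between branches in the lasso. On the exactly $\kappa$-sparse data (8), a useful zero-tree of size about $m$ saves at most a factor $m^{1/\kappa+o(1)}$ over a full scan.

## 5 Conclusion

Greedy growth from small random projections competes with the best sparse representation of any data distribution. Among fast encoders with local routing, its tradeoff between size and error is optimal in the worst case. For slowly growing branching, the projection dimension at which this guarantee breaks down is $(\log N)^{1+o(1)}$.

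These results have limits. The error $\epsilon$ is additive and decays slowly, so we make no claim about practical parameter values. Theorems 1 and 2 concern one active codeword per level. We have not shown that $d\gg\log K$ is necessary, located the threshold for rapidly growing $K$, or settled joint routing in trees much larger than $m$.

# Supplemental Material

Auxiliary notation is local to each section. Any independent random seed used by the solver at level $k$ is included whenever we condition on $T_k$.

## A Proofs of the Lemmata

**Proof of Lemma 1.** Fix a cell and a point $x$ in it. Put $s=|x-a_{k-1}|\le2$ and $Y=T_k(x-a_{k-1})\sim\mathcal N(0,s^2I_d)$. In (2), choose the largest $b\le s$ and the $j$ that maximizes $\langle h_j,Y\rangle$.

Let $Z$ be the maximum of $\lfloor K/\lceil L\rceil\rfloor$ independent standard normals. Standard estimates give
$$\mathbb EZ\ge\sqrt{2L}\,\Big(1-C\frac{\log L}{L}\Big),\qquad\mathbb EZ^2\le CL,\qquad\mathbb E|Y|\ge s\sqrt{d-1}.$$
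For $s>0$ we have $\mathbb E\langle h_j,Y\rangle=\mathbb EZ\cdot\mathbb E|Y|$ and $\mathbb E|h_j|^2=d-1+\mathbb EZ^2$. So, compared with $T_ka_{k-1}$, the chosen codeword reduces the expected squared error by at least
$$2L\Big(2bs-b^2-C\frac{\log L}{L}-C\frac Ld\Big),$$
where $2bs-b^2\ge s^2-4/L^2$. The case $s=0$ is trivial.

Averaged over the cell, an admissible solver reduces the error at least as much. Replacing its codewords by the centroids $T_ka_k$ can only help, and the resulting reduction is $\mathbb E|T_k(a_k-a_{k-1})|^2$. $\square$

**Proof of Lemma 2.** For a bounded function $f=f(U)\ge0$ with $\mathbb Ef\le1$, put $z_f=\mathbb E[fF]$, so that $|z_f|\le R$. Define
$$\Xi(T)=\sup_{|u|=1,\ f}\Big\{\langle u,Tz_f\rangle-\mathbb E\big[f|F|\sqrt{2(\log f)_+}\big]-\sqrt d\,|z_f|\Big\}.\tag{9}$$
This function is nonnegative and $R$-Lipschitz in the Frobenius norm. We claim that $\mathbb E\,\Xi\le3R$.

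We use Vitale's form of the Sudakov–Fernique inequality [20, Theorem 1.2]. If two Gaussian vectors have equal means, and every increment of the second has at least the variance of the corresponding increment of the first, then the second has at least as large an expected maximum. It extends to (9) by separability.

Compare $\langle u,Tz\rangle$ with $\langle g,z\rangle+|z|\langle h,u\rangle$, where $g$ and $h$ are independent standard Gaussian vectors. Between $(u,z)$ and $(u',z')$, the increment variance of the second process exceeds that of the first by
$$(|z|-|z'|)^2+2\big(|z||z'|-\langle z,z'\rangle\big)\big(1-\langle u,u'\rangle\big)\ge0.$$
Write $G=\langle g,F\rangle/|F|$ where $F\ne0$. It is standard normal for each value of $U$. The comparison gives
$$\mathbb E\,\Xi\le\mathbb E_g\sup_f\mathbb E_U\Big[f|F|\big(G-\sqrt{2(\log f)_+}\big)\Big]+R\,\mathbb E(|h|-\sqrt d)_+.$$
The last term is at most $R$. If $G-1>\sqrt{2(\log f)_+}$, then $f\le e^{(G-1)^2/2}$. Hence
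$$f\big(G-\sqrt{2(\log f)_+}\big)\le f+(G-1)_+e^{(G-1)^2/2}.$$
The second summand has mean $(2\pi e)^{-1/2}<1$, which proves the claim. The Gaussian Poincaré inequality then gives $\mathbb E\,\Xi^2\le10R^2$.

Given $(T,J)$, the law of $U$ has density $e^\iota$ with respect to its original law. Take $f=1_Ae^\iota$ and $u=y/|y|$ in (9). The conditional mean of the quantity in the lemma is then at most $|y|\big(\Xi+\sqrt d\,|\mathbb E[F1_A\mid T,J]|\big)$. The Cauchy–Schwarz inequality completes the proof. $\square$

## B Proof of Theorem 1

Projecting $c$ onto the unit ball increases none of its error, its number of values, or $I(x;c)$. So assume $|c|\le1$. Put
$$\delta=\sqrt{\frac{\log L}{L}}+\frac Ld+\sqrt{\frac d{\log N}},\qquad\theta=\sqrt\delta.$$
Since $D_l\le1$, we may assume $\delta\le1$. Then $d\ge L$, so $\theta l\ge1$.

We use two elementary facts.

- Every information density $\iota$ satisfies $\mathbb Ee^{-\iota}\le1$, and hence $\mathbb E\iota_-\le1$.
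- If $J$ takes at most $K$ values, then $-\log P(J)>\log K+t$ with probability at most $e^{-t}$.

**Step 1: a finer filtration.** Let $\mathcal F_k$ be generated by $T_1,J_1,\dots,T_k,J_k$, so that $a_k=\mathbb E[x\mid\mathcal F_k]$. For the analysis only, we reveal a few more symbols at each level. This defines $\mathcal G_k\supseteq\mathcal F_k$, with $\mathcal G_0$ trivial.

Given $\mathcal G_{k-1}$, and mostly suppressing the index $k$, put
$$S=T_k/\sqrt{2L},\quad v=S(a_k-a_{k-1}),\quad\bar x=x-\mathbb E[x\mid\mathcal G_{k-1}],\quad\bar c=c-\mathbb E[c\mid\mathcal G_{k-1}],$$
$$\beta=-\log P(J_k\mid\mathcal G_{k-1},T_k),\qquad\iota_k=\log\frac{P(J_k\mid c,\mathcal G_{k-1},T_k)}{P(J_k\mid\mathcal G_{k-1},T_k)}.$$
Define the weight $\omega_k=(1-\lceil(\iota_k)_+\rceil/L)_+$ and the three excesses
$$\begin{aligned}
X_1&=\big(\langle v,S\bar x\rangle-|v||\bar x|\sqrt{\beta/L}\big)_+,\\
X_2&=\big(\langle v,S(\bar x-\theta\bar c)\rangle-|v||\bar x-\theta\bar c|\sqrt{\beta/L}\big)_+,\\
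X_3&=\big(\langle v,S\bar c\rangle-|v||\bar c|\sqrt{(\iota_k)_+/L}\big)_+.
\end{aligned}$$
The *extra symbol* at level $k$ consists of $\omega_k$ and the indicators of the three events $\{X_i>0\}$. It takes at most $8L+16$ values. Let $U_k$ list the extra symbols through level $k$, and let $\mathcal G_k$ be generated by $\mathcal F_k$ and $U_k$. Note that $T_k$ is independent of $(x,c,\mathcal G_{k-1})$.

Let $i_k=I(U_{k-1};J_k\mid\mathcal F_{k-1},T_k)$. Then
$$H(U_k\mid\mathcal F_k)\le H(U_{k-1}\mid\mathcal F_{k-1})-i_k+\log(8L+16),$$
so $\sum_ki_k\le l\log(8L+16)$.

Let $\Delta_k,\Delta_k',\Delta_k''$ be the increments of the martingales $a_k$, $\mathbb E[x\mid\mathcal G_k]$ and $\mathbb E[c\mid\mathcal G_k]$. For each martingale, the mean squared increments sum to at most one. Define
$$\delta_k^2=\frac{\log L+i_k+d\big(\|\Delta_k\|^2+\|\Delta_k'\|^2+\|\Delta_k''\|^2\big)}{L}+\frac{L^2}{d^2},\qquad\eta_k=\delta_k+\delta_k^2.$$
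Since $lL=\log N$, the average of $\delta_k^2$ is at most $C\delta^2$. Hence
$$\frac1l\sum_{k=1}^l\eta_k\le C\delta.\tag{10}$$

**Step 2: four uses of Lemma 2.** Apply the lemma conditionally on $\mathcal G_{k-1}$, with $y=v$ and $A=\{X_i>0\}$. For $F=\bar x$ and $F=\bar x-\theta\bar c$, take $U=(x,c)$, whose information density is $\beta$. For $F=\bar c$, take $U=c$.

In each case $|F|\le4$. Because $A\in\mathcal G_k$,
$$\big\|\mathbb E[F1_A\mid\mathcal G_{k-1},T_k,J_k]\big\|\le\big\|\mathbb E[F\mid\mathcal G_k]\big\|\le\|\Delta_k'\|+\|\Delta_k''\|.$$
Averaging over the conditioning by Cauchy–Schwarz gives $\mathbb EX_i\le C\delta_k\|v\|$.

We also have $\sqrt{\beta/L}\le1+(\beta-L)_+/L$ and $\mathbb E(\beta-L)_+^2\le2$. So the variable $\zeta=X_1+X_2+X_3+4|v|(\beta-L)_+/L$ satisfies $\mathbb E\zeta\le C\delta_k\|v\|$, and pointwise
$$\langle v,S\bar x\rangle\le|v||\bar x|+\zeta,\tag{11}$$
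$$\langle v,S(\bar x-\theta\bar c)\rangle\le|v||\bar x-\theta\bar c|+\zeta,\tag{12}$$
$$\langle v,S\bar c\rangle\le|v||\bar c|\sqrt{(\iota_k)_+/L}+\zeta.\tag{13}$$

Next let $\xi_k=\mathbb E[x\mid\mathcal G_{k-1}]-a_{k-1}$. Then
$$x-a_{k-1}=\bar x+\xi_k,\qquad D_{k-1}=\|\bar x\|^2+\|\xi_k\|^2,\qquad\mathbb E[\xi_k\mid\mathcal F_k]=\Delta_k-\mathbb E[\Delta_k'\mid\mathcal F_k].$$
Apply Lemma 2 conditionally on $\mathcal F_{k-1}$, with $U=U_{k-1}$, $F=\xi_k$ and $A$ the whole space. The positive part of the information density has mean at most $i_k+1$. Therefore
$$\mathbb E\langle v,S\xi_k\rangle\le C\delta_k\|v\|.\tag{14}$$

**Step 3: one level.** Since $v=\mathbb E[S(x-a_{k-1})\mid\mathcal F_k]$,
$$\|v\|^2=\mathbb E\langle v,S\bar x\rangle+\mathbb E\langle v,S\xi_k\rangle.\tag{15}$$
By (11), (14) and $\|\bar x\|\le1$, this gives $\|v\|\le1+C\delta_k$. So $\mathbb E\zeta$ and the right side of (14) are at most $C\eta_k$.

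Put $\Gamma=|\bar x|^2+|v|^2-2\langle v,S\bar x\rangle+2\zeta$. By (11), $\Gamma\ge(|v|-|\bar x|)^2\ge0$. By (14) and (15), $\mathbb E\Gamma\le\|\bar x\|^2-\|v\|^2+C\eta_k$. Lemma 1 gives $\|v\|^2\ge D_{k-1}-C\eta_k$. Hence
$$\mathbb E\Gamma+\|\xi_k\|^2\le C\eta_k.\tag{16}$$

Apply $2ab\le a^2+b^2$ to (12) and (13). After rearranging, we obtain
$$2\langle\bar x,\bar c\rangle\le2\langle v,S\bar c\rangle+\Gamma/\theta+4\theta,\qquad2\langle v,S\bar c\rangle\le|\bar c|^2+|v|^2(\iota_k)_+/L+2\zeta.$$
Together these give
$$|\bar x|^2-|\bar x-\bar c|^2\le|v|^2(\iota_k)_+/L+2\zeta+\Gamma/\theta+4\theta.$$
Moreover, $|v|^2\le|\bar x|^2+\Gamma+4\sqrt\Gamma\le|\bar x|^2+3\Gamma/\theta+2\theta$. So when $\iota_k\le L$,
$$\omega_k|\bar x|^2\le|\bar x-\bar c|^2+C(\zeta+\Gamma/\theta+\theta).$$
This also holds when $\iota_k>L$, because then $\omega_k=0$. Centering does not increase the second moment, so $\|\bar x-\bar c\|\le\|x-c\|$. Thus
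$$\mathbb E\big[\omega_k|\bar x|^2\big]\le\mathbb E|x-c|^2+C(\eta_k/\theta+\theta).\tag{17}$$

**Step 4: summing the levels.** By (10) and (16), one of the last $\lceil\theta l\rceil$ levels, say level $j+1$, has $\|\xi_{j+1}\|^2\le C\theta$. Note that $j\ge(1-2\theta)l$.

Let $V\in[0,1]$ be the total conditional variance of $x$ given $\mathcal G_j$. Then
$$D_l\le D_j\le\mathbb EV+C\theta.\tag{18}$$
For $k\le j$, both $\omega_k$ and $\mathbb E[x\mid\mathcal G_{k-1}]$ are $\mathcal G_j$-measurable. So the left side of (17) is at least $\mathbb E[\omega_kV]$. With $\Omega=l^{-1}\sum_{k\le j}\omega_k\in[0,1]$, we obtain
$$\mathbb E[V\Omega]\le\mathbb E|x-c|^2+C\theta,\qquad1-\Omega\le2\theta+\frac1L+\frac{\sum_{k\le j}(\iota_k)_+}{\log N}.\tag{19}$$

The chain rule and data processing give
$$\sum_{k\le j}\mathbb E(\iota_k)_+\le I(c;\mathcal G_j)+l\le I(x;c)+l\log(8L+16)+l.$$
Since $V\le V\Omega+(1-\Omega)$, (18) and (19) prove (3).

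For (4), Bayes' rule shows that $\iota_k$ is the change in the log posterior probability of the realized $c$ when $(T_k,J_k)$ is revealed. Let $\iota_k'$ be the change when the extra symbol is revealed. These changes telescope, so
$$\sum_{k\le j}(\iota_k)_+\le-\log P(c)+\sum_{k\le j}\big((\iota_k)_-+(\iota_k')_-\big).$$
The last sum has mean at most $2l$. Also $\mathbb E(-\log P(c)-\log M)_+\le1$.

Put $\mu=\log M/\log N$, which we may assume is below one. Then (19) gives $\mathbb E(1-\mu-\Omega)_+\le C\theta$. Finally,
$$(1-\mu)V\le V\Omega+(1-\mu-\Omega)_+,$$
and (18) and (19) prove (4). $\square$

## C Proof of Theorem 2

Choose $\varsigma\ge1/l$ such that $l\varsigma^2\to0$ and $\Delta:=\varsigma\sqrt d$ satisfies $\Delta/(K^2\log l)\to\infty$. This is possible by the assumption on $d$. Clearly $\mathbb E|x-e_i|^2\to0$.

It is enough to show that, with probability $1-o(1)$, the centroid $a_l$ equals a vector $a$ in the unit ball determined by the tree and the word of $x$. Such an $a$ is independent of $i$, so
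$$1-D_l=\mathbb E\langle x,a_l\rangle\le m^{-1/2}+\varsigma\sqrt l+o(1)\to0.$$

**The spectrum in an ideal cell.** Fix a word $u$ of length $k-1$. Let $\mu_u$ be the law of $x$ given this prefix, and let $m_j$ be its mean given the next letter $j$. On mean-zero functions in $L^2(\mu_u)$, the quadratic form $f\mapsto|\mathbb E[fx]|^2$ is represented by
$$G=\frac{1-l\varsigma^2}{m}\,\Pi_0+\varsigma^2\sum_{t=1}^{l-k+1}K^{-t}\,\Pi_t.\tag{20}$$
Here $\Pi_0$ conditions on $i$, and $\Pi_t$ conditions on the next $t$ letters. The projections $\Pi_t$, $t\ge1$, are nested and orthogonal to $\Pi_0$.

So the top eigenspace is the range of $P=\Pi_1$, which has dimension $K-1$. Its eigenvalue $\lambda_1$ lies in $[\varsigma^2/K,2\varsigma^2/K]$. All other eigenvalues are at most $\lambda_1-\varsigma^2/(2K)$.

A partition into at most $K$ parts explains variance $\operatorname{tr}(P'G)$, where $P'$ projects onto the mean-zero functions that are constant on its parts. Since $\operatorname{rank}P'\le K-1$,
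$$\operatorname{tr}(PG)-\operatorname{tr}(P'G)\ge\frac{\varsigma^2}{2K}\big(K-1-\operatorname{tr}PP'\big)\ge\frac{\varsigma^2}{4K}\|P-P'\|_F^2.\tag{21}$$
Thus exact $K$-means on $x$ always splits by the next letter. This proves (b).

For (c), apply (20) at the root and choose $t$ with $l^{16}<K^t\le l^{17}$. At least $K^t-1\ge l^{16}$ eigenvalues are at least $l^{-19}>1/m$. The corresponding eigenvectors of the covariance are orthogonal to every $e_i$. So the tree sees only the word, which proves (c).

For (a), we prove the following claim for large $l$.

*With probability at least $1-l^{-2}$, the matrix $T_k$ is good for $u$ in this sense. For every law on the data within total variation $l^{-5}$ of $\mu_u$, the optimal projected codewords can be labeled so that all but $l^{-9}$ of $\mu_u$ is routed by its next letter.*

**Locating the codewords.** Put $S=T_k/\sqrt d$, and let $\tilde G$ represent $f\mapsto|S\,\mathbb E[fx]|^2$. Then $\|\tilde G-G\|_{op}$ is the error of a sample covariance based on $d$ Gaussian samples whose covariance $\Sigma$ is that of $\mu_u$.

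By [21], for $t\ge1$ this error is at most $C(\sqrt{\|\Sigma\|_{op}\,s/d}+s/d)$ with probability $1-e^{-t}$, where $s=\operatorname{tr}\Sigma+t\|\Sigma\|_{op}$. Taking $t=l$ gives
$$\|\tilde G-G\|_{op}\le C\varsigma^2/\Delta.\tag{22}$$
Since $\log(mN)=o(d)$, a union bound also gives $|Sx|\le2$ for all data points, except with probability $e^{-d/4}$.

Consider optimal codewords for the nearby law. They are centroids, so they have length at most 2. Under $\mu_u$, their cost therefore exceeds that of $\{Sm_j\}$ by at most $32l^{-5}$. Let $y_J$ be the codeword nearest to $Sx$, and let $P'$ correspond to the partition by $J$. Under $\mu_u$ their cost equals
$$\operatorname{tr}\tilde G-\operatorname{tr}(P'\tilde G)+\mathbb E\big|y_J-S\,\mathbb E[x\mid J]\big|^2,$$
while that of $\{Sm_j\}$ is at most $\operatorname{tr}\tilde G-\operatorname{tr}(P\tilde G)$. By (21) and (22),
$$\mathbb E\big|y_J-S\,\mathbb E[x\mid J]\big|^2+\frac{\varsigma^2}{4K}\|P-P'\|_F^2\le C\big(l^{-5}+K\varsigma^2/\Delta\big).$$
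With $j$ the next letter of $x$, we also have
$$\mathbb E\big|S\,\mathbb E[x\mid J]-Sm_j\big|^2\le\|\tilde G\|_{op}\|P-P'\|_F^2\le\frac{C\varsigma^2}K\|P-P'\|_F^2.$$
Each letter has probability $1/K$. So for each $j$ there is a codeword $y_j=Sm_j+\delta_j$ with
$$|\delta_j|^2\le CK\big(l^{-5}+K\varsigma^2/\Delta\big)=o(\varsigma^2/\log l).$$

For $j\ne j'$, apply (22) to $f=K(1_j-1_{j'})$. This gives $|S(m_j-m_{j'})|^2=2K\lambda_1+o(\varsigma^2)$, which lies between $(2-o(1))\varsigma^2$ and $5\varsigma^2$. So the $y_j$ are distinct, and they are all $K$ codewords.

**Counting misrouted points.** For a point with next letter $j$, write $r=x-m_j=r'+r''$. Here $r'$ contains the coordinates of the next $t=\lceil30\log l\rceil$ levels of the word, or of all remaining levels if there are fewer. Then $|r|\le1$ and $|r'|\le\varsigma\sqrt t$. As in (20), $|\mathbb E[fr'']|^2\le2l^{-20}\,\mathbb Ef^2$ for every $f$.

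For $j'\ne j$,
$$|Sx-y_{j'}|^2-|Sx-y_j|^2\ge(2-o(1))\varsigma^2+2\langle Sr,S(m_j-m_{j'})\rangle+2\langle Sr',\delta_j-\delta_{j'}\rangle+2\langle Sr'',\delta_j-\delta_{j'}\rangle.$$
A point is misrouted only if one of these three inner products is below $-\varsigma^2/4$. We treat them in order.

1. By symmetry $r\perp m_j-m_{j'}$, so their images under $S$ are independent. On the event $|S(m_j-m_{j'})|^2\le5\varsigma^2$, the first case has probability at most $e^{-\Delta^2/C}$. This is smaller than every power of $1/l$. By Markov's inequality, it affects mass at most $l^{-10}$, except with probability $l^{-3}$.

2. A union bound gives $|Sr'|\le2\varsigma\sqrt t$ for all data points, except with probability $e^{-d/4}$. The second inner product is then $o(\varsigma^2)$.

3. The third case implies $\langle h,T_kr''\rangle\ge\Delta/4$ for a unit vector $h$ depending on the pair $(j,j')$. Suppose that, for some unit $h$, the set $A$ of such points has mass $q\ge l^{-12}$. Taking $F=r''$ and $f=1_A/q$ in (9) gives
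$$\Xi\ge\Delta/4-\sqrt{24\log l}-\sqrt{2d}\,l^{-4}\ge\Delta/8.$$
By Gaussian concentration, this has probability at most $e^{-\Delta^2/C}$. Otherwise the third case affects mass at most $K^2l^{-12}\le l^{-10}$.

This proves the claim.

**Following the tree.** Match the root with the empty word. If a cell is matched with $u$, let $\mathrm{err}(u)$ be the probability of the symmetric difference between the cell and the set of points with prefix $u$.

Suppose that $\mathrm{err}(u)\le l^{-5}K^{-|u|}$ and that the next projection is good for $u$. Then the claim applies to the cell. It matches the children with the words $uj$, and
$$\sum_j\mathrm{err}(uj)\le\mathrm{err}(u)+2l^{-9}K^{-|u|}.$$
Otherwise we leave all descendants unmatched.

The total error of the matched cells is thus at most $2l^{-8}$ on every level. On each level, a fraction at most $2l^{-3}$ of the words fails the error condition, and an expected fraction at most $l^{-2}$ has a bad projection. Summing over the levels, $x$ reaches the leaf matched with its word with probability $1-O(1/l)$. This proves (a). $\square$

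## D Proof of Theorem 3

Fix any randomness in the routing functions, and fix $\tau>0$. Say that a node *knows* atom $i$ if its codeword satisfies $|\langle b,g_i\rangle|\ge\tau\sqrt p$.

Since $p/\log m\to\infty$, with probability $1-o(1)$ the Gram matrix of the $g_i/\sqrt p$ is entrywise within $o(1)$ of the identity. Then every node knows fewer than $\lceil2/\tau^2\rceil$ atoms, since otherwise a Gram submatrix of that size would have norm at least 2.

Also, with probability $1-o(1)$, we have $|\tilde x|=(1+o(1))\sqrt p$ and $|\langle b,z\rangle|=o(\sqrt p)$ for all codewords. Since $\tau$ is arbitrary, it suffices to show that, with probability $1-o(1)$, no examined node knows an atom in $S$.

Let $R_v\subseteq\mathbb R^p$ be the cone of inputs for which node $v$ is active, and let $\pi$ be standard Gaussian measure. A *partial support* $A$ is a set of $j\ge1$ indices from distinct groups. Put
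$$\phi_R(A)=P_z\Big(\alpha\sum_{i\in A}g_i+\sqrt{1-j\alpha^2}\,z\in R\Big).$$

Gaussian hypercontractivity [22] says that the noise operator with correlation $r$ is a contraction from $L^{1+r^2(q-1)}(\pi)$ to $L^q(\pi)$. Fix $\nu>0$, and put $s=1+\alpha^2\nu$ and $q_j=1+\nu/j$. For a fixed set $R$, taking $r=\alpha\sqrt j$ gives
$$\big(\mathbb E\,\phi_R(A)^{q_j}\big)^{1/q_j}\le\pi(R)^{1/s}.\tag{23}$$

**Part (a).** With local routing, every $R_v$ belongs to a fixed family $\mathcal R$ with $\log|\mathcal R|\le m^{o(1)}$. Put $t=\lceil2\log_2(m|\mathcal R|)\rceil=m^{o(1)}$. We use a deletion argument in the style of [23].

Fix $R\in\mathcal R$ and let $B_R=2n^{1/q_1}\pi(R)^{1/s}$. Call a partial support of size $j$ *heavy* if $\phi_R(A)>n^{j-1}B_R$. Since $(j-1+1/q_1)q_j\ge j$, (23) and Markov's inequality show that it is heavy with probability at most $n^{-j}/2$.

Disjoint partial supports are independent. So, for each choice of groups, the probability of finding $t$ disjoint heavy partial supports is at most $2^{-t}$. Taking maximal disjoint families, we obtain a set $E(R)$ of at most $\kappa2^\kappa t$ atoms that meets every heavy partial support. This fails with probability at most $2^{\kappa-t}$.

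Let $Y_i$ be the sum of $\phi_R(S)$ over all full supports $S\ni i$ with no heavy subset. Expand $\mathbb EY_i^t$ as a sum over $S_1,\dots,S_t$. Given the earlier supports, the overlap
$$A=S_t\cap(\{i\}\cup S_1\cup\dots\cup S_{t-1})$$
has at most $t^{\kappa-1}$ possible values. Each has at most $n^{\kappa-|A|}$ completions. Integrating out the new atoms bounds the last factor by $\phi_R(A)\,1\{A\text{ is not heavy}\}\le n^{|A|-1}B_R$. Repeating this step gives
$$\mathbb EY_i^t\le\big(t^{\kappa-1}n^{\kappa-1}B_R\big)^t.$$
So $Y_i\le2t^{\kappa-1}n^{\kappa-1}B_R$, except with probability $2^{-t}$.

By a union bound, with probability $1-o(1)$ over the atoms, the following holds for every $R\in\mathcal R$ and every $i$:
$$P\big(i\in S,\ \tilde x\in R,\ S\cap E(R)=\emptyset\big)\le m^{o(1)-\nu/(1+\nu)}\,\pi(R)^{1/s}.\tag{24}$$

Mark each node $v$ with $E(R_v)$ and with the atoms it knows. This gives $m^{o(1)}$ marks per node. Suppose that an examined node has a mark in $S$, and take such a node $v$ of least depth. It is the root with probability $o(1)$. Otherwise its parent $v^-$ is active, and $S\cap E(R_{v^-})=\emptyset$.

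Since $\sum_v\pi(R_{v^-})\le Q$, (24) and Hölder's inequality bound the probability of the latter event by
$$m^{o(1)-\nu/(1+\nu)}\,N^{1-1/s}Q^{1/s}.$$
Up to $o(1)$, the exponent of $m$ is at most $1/s$ times
$$\rho+\sigma\alpha^2\nu-(1-\alpha^2)\frac\nu{1+\nu}.$$
The infimum of this expression over $\nu>0$ is $\rho-(\sqrt{1-\alpha^2}-\alpha\sqrt\sigma)^2$, which is negative. A suitable $\nu$ proves (a).

**Part (b).** Write $q=q_1$. Since $\rho<1-\alpha^2$, we can choose $\nu$ large, and then $\eta\in(0,1/2)$ small, so that
$$\eta+1/q+(\rho-1+2\eta)/s<0.\tag{25}$$

Let $k$ be the deepest level with at most $m^{1-\eta}$ nodes. The nodes through level $k$ know $o(m)$ atoms in total, so we may assume that there is a further level. Let $W$ describe the shape and records of the tree through level $k$. It has at most $m^{1-\eta+o(1)}$ bits, and it determines $R_v$ for every $v$ at level $k$.

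Call such a node *narrow* if $\pi(R_v)\le m^{\rho-1+2\eta}$. Level $k+1$ has more than $m^{1-\eta}$ nodes, so the average of $\pi(R_v)$ over level $k$ is at most $m^{\rho-1+\eta}$. Thus all but a fraction $m^{-\eta}$ of these nodes are narrow. Their subtrees have equal size, so the descendants of the other nodes know only $o(m)$ atoms.

Let $V_i$ be the set of narrow nodes with a descendant that knows $i$. On the Gram matrix event, $\sum_i|V_i|\le m^{1+o(1)}$. Replace $V_i$ by the empty set whenever $|V_i|>m^\eta$. This affects $o(m)$ atoms.

With probability $1-o(1)$, $S$ avoids all the atoms set aside so far. It remains to show, for the index $i$ that $S$ draws from any given group, that
$$P\Big(\tilde x\in\bigcup_{v\in V_i}R_v\Big)\to0.\tag{26}$$

If a message has $o(n)$ bits, its mutual informations with $n$ independent blocks sum to $o(n)$. By Pinsker's inequality, a uniformly chosen block is then independent of the message up to $o(1)$ in total variation. We use this fact twice.

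First, if $\kappa\ge2$, condition on $i$ and $g_i$. Take the message $(W,V_i)$. As blocks, take an independent uniformly random partition of the other groups into $n$ tuples, each with one atom per group. We may then replace the other atoms in $S$ by fresh Gaussian vectors. So, for every $\kappa\ge1$, the probability in (26) is at most
$$\mathbb E\min\Big(1,\ m^\eta\max_{v\text{ narrow}}\phi_{R_v}(\{i\})\Big)+o(1).$$

Second, take the message $W$, with the atoms in the group of $i$ as blocks. We may then replace $g_i$ by a fresh Gaussian vector independent of $W$. Bound the maximum by the $q$-norm over at most $m$ nodes and apply (23). The result is at most
$$m^{\eta+1/q+(\rho-1+2\eta)/s}+o(1),$$
which tends to zero by (25). $\square$
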